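# Toda and Pfaff Lattice Equations at Noninteger Replica Number and the Bosonic Partition Functions of Non-Hermitian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lattice equation in the replica number $n$ is derived for non-Hermitian random matrices in all three Dyson classes. For real and quaternion matrices it differs from the Toda equation by a term containing the average phase of the determinant. At finite matrix size it holds for all complex $n$ in determinantal and Pfaffian ensembles, wherever the weight is smooth (and off the real axis in the Pfaffian case). For the three Gaussian chiral two-matrix models at weak non-Hermiticity, we prove that the equation survives the microscopic limit, in the sense of distributions, for every real $n>0$. The factorization of the density of complex eigenvalues then follows from an actual limit $n\downarrow0$. We also decide two conjectures of Splittorff and Verbaarschot for the hermitized $\sigma$-models of the unitary classes with $k$ pairs of bosonic flavors, at zero topological charge. The conjectured determinants are exactly the coefficients of $\epsilon^0\log^k(1/\epsilon)$ in the regulator $\epsilon$. For every $k\ge2$ they are not the leading singularity.

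## I. INTRODUCTION

The mean eigenvalue density of a non-Hermitian random matrix $Y$ is encoded in the moments of its characteristic polynomial,
$$
Z_n(x)=\big\langle|\det(Y-x)|^{2n}\big\rangle,\qquad \rho=\lim_{n\to0}\frac1{\pi n}\,\partial\bar\partial\log Z_n . \tag{1}
$$
The replica trick [2] evaluates such moments at integer $n$ and extrapolates to zero. The extrapolation can fail [3]. Kanzieper [4] obtained exact results by performing it in a Painlevé equation, and Splittorff and Verbaarschot [5] by performing it in the Toda lattice equation.

In [1] the latter authors applied their method to QCD at nonzero chemical potential. They proved a Toda equation for the microscopic phase quenched partition function at positive integer $n$. Assuming that it persists as $n\to0$, they found the density as a product $Z_1Z_{-1}$ of a fermionic and a bosonic partition function. They left three problems open:

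1. to justify the passage to noninteger $n$;
2. to extend the method to the orthogonal and symplectic classes;
3. to prove that $Z_{-k}$ is a determinant of derivatives of $Z_{-1}$, both for QCD and for the Hatano–Nelson model.

Osborn [6] recovered the density of [1] from a solvable two-matrix model. For that model, Akemann, Osborn, Splittorff and Verbaarschot [7] established the Toda equation at integer $n$ with dynamical quarks. They also showed that one bosonic pair produces the weight function times a logarithmic divergence (see also [8]). Noninteger moments of the complex Ginibre ensemble were related to Painlevé V by Deaño and Simm [9]. The quaternion and real two-matrix models were solved without replicas in [10–12]. For real symmetric matrices, Vidal and Kanzieper [13] placed the integer replica partition functions in a Pfaff–KP hierarchy. In recent non-Hermitian applications the continuation in $n$ is still adopted as a prescription [14].

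This paper addresses the three problems. For the Gaussian chiral two-matrix models with real or quaternion entries, at fixed topological charge and weak non-Hermiticity, we prove
$$
\partial\bar\partial\log Z_n=n^2\left[|\xi-\bar\xi|^2\,\frac{Z_{n+1}Z_{n-1}}{Z_n^2}+\frac{1-|\Theta_n|^2}{|\xi-\bar\xi|^2}\right] \tag{2}
$$
for every real $n>0$, as distributions on $\mathbb C\setminus\mathbb R$. Here $4\xi$ is the square of the microscopic mass and $\Theta_n$ is the average phase factor. The same proof gives the Toda equation of [1] for every real $n>0$ in the complex model. In all three classes $nZ_{n-1}$ tends to the bosonic partition function as $n\downarrow0$. The resulting densities are those of [1,6,10,11]. What is new is the lattice equation, its range of validity, and the treatment of an arbitrary number of bosonic pairs.

Several tools are borrowed. The algebra behind (2) is of the kind underlying the Fay identities of the Pfaff lattice and the Pfaff–Toda hierarchy [15]. We regard the microscopic characteristic polynomial as a random entire function, as in [16]. We control it by orthogonality of principal minors, as in [17], and by the hard edge theorem of Ramírez and Rider [18].

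Section II treats finite matrices, starting with the simple unitary case. The microscopic limit and the replica limit are taken in section III. Section IV is devoted to the bosonic conjectures, and section V contains concluding remarks. Two estimates are proved in the appendices.

## II. LATTICE EQUATIONS AT FINITE MATRIX SIZE

In this section the weight function is arbitrary and the replica number is complex.

### A. The Generating Functions

Consider a sequence of ensembles of $M$ eigenvalues $u_j$ such that
$$
\Big\langle\prod_{j=1}^M\varphi(u_j)\Big\rangle=\frac{\tau^M[\varphi]}{\tau^M[1]}
$$
whenever the integrals below converge absolutely. In the *determinantal* case (complex matrices),
$$
\tau^M[\varphi]=\det\Big[\int u^i\bar u^j\varphi(u)w(u)\,d^2u\Big]_{i,j=0}^{M-1}.
$$
In the *Pfaffian* case (real or quaternion matrices), $M$ is even and the spectrum is invariant under conjugation. Then $\tau^M[\varphi]={\rm Pf}\,[(u^i\varphi,u^j\varphi)]_{i,j=0}^{M-1}$, where
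$$
(f,g)=i\!\int_{{\rm Im}\,u>0}\![f(u)g(\bar u)-f(\bar u)g(u)]\,w(u)\,d^2u+\iint_{\mathbb R^2}f(u)g(u')\,{\rm sgn}(u'-u)\,w_{\mathbb R}(u)w_{\mathbb R}(u')\,du\,du' . \tag{3}
$$
The weights are nonnegative, independent of $M$, and have finite moments. We assume $\tau^M[1]>0$ and put $\tau^0=1$.

Let $\Omega$ be an open set on which $w$ is smooth. In the Pfaffian case we put $w(\bar u)=w(u)$ and require that $\Omega$ avoid the real axis. To treat both cases together, set
$$
s=1,\quad v=1\quad\text{(determinantal)},\qquad\qquad s=2,\quad v=|x-\bar x|\quad\text{(Pfaffian)}.
$$
The norms of the monic orthogonal or skew-orthogonal polynomials are $h_M=\tau^{M+s}[1]/\tau^M[1]$, and we write $c_M=h_M/h_{M-s}$. With $p(x)=\prod_j(u_j-x)$, define for $x\in\Omega$ and ${\rm Re}\,n>-1$
$$
Z_n^M=\langle|p|^{2n}\rangle,\qquad Z^M_{n,\pm}=\langle|p|^{2n}(p/\bar p)^{\pm1}\rangle .
$$

**Theorem 1.** *Let $M\ge s$. These functions continue meromorphically to $n\in\mathbb C$, smoothly in $x\in\Omega$, and the following hold on $\Omega$.*

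*(a) As meromorphic functions of $n$,*
$$
Z_n^M\,\partial\bar\partial Z_n^M-\partial Z_n^M\,\bar\partial Z_n^M
=n^2\Big[c_Mv^2Z_{n+1}^{M-s}Z_{n-1}^{M+s}+(s-1)\frac{(Z_n^M)^2-Z^M_{n,+}Z^M_{n,-}}{v^2}\Big]. \tag{4}
$$

*(b) For integers $1\le k\le M/s$,*
$$
B_k^M\equiv\lim_{n\to-k}(n+k)^kZ_n^M=\pi^k\,\frac{\tau^{M-sk}[1]}{\tau^M[1]}\;v^{-k^2}\det\Big[\frac{\partial^i\bar\partial^jw}{i!\,j!}\Big]_{i,j=0}^{k-1}. \tag{5}
$$

*(c) The mean eigenvalue density satisfies $\pi\rho^M=c_Mv^2Z_1^{M-s}B_1^{M+s}$.*

The continuation is the classical one for homogeneous distributions [19]. Split every matrix element with a smooth cutoff around $u=x$ (in the Pfaffian case we may assume ${\rm Im}\,x>0$). The outer part is entire in $n$. The inner part is a sum of integrals $\int|y|^{2n}y^i\bar y^jf(y)\,d^2y$ with $i,j\in\mathbb Z$. Here $f$ is compactly supported, smooth in $(x,y)$ and entire in $n$.

Taylor expansion of $f$ and angular integration show that such an integral has only simple poles. They lie at integers $n=-k$ with $k>\max(i,j)$, and the residue is
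$$
\pi\,\frac{\partial^{k-1-i}\bar\partial^{k-1-j}f(0)}{(k-1-i)!\,(k-1-j)!}. \tag{6}
$$
It therefore suffices to prove (4) for large ${\rm Re}\,n$, where we may differentiate under the integral sign.

### B. The Unitary Class

Let $m_{ij}=\int(u-x)^i(\bar u-\bar x)^j|u-x|^{2n}w\,d^2u$. A triangular change of basis gives $\tau\equiv\tau^M[1]Z_n^M=\det[m_{ij}]_{i,j=0}^{M-1}$. Moreover,
$$
\partial m_{ij}=-(n+i)m_{i-1,j},\qquad\bar\partial m_{ij}=-(n+j)m_{i,j-1}.
$$
Differentiating any row other than row $0$ gives a multiple of the preceding row. Hence $\partial$ replaces row $0$ by $-n$ times row $-1$, and $\bar\partial$ does the same to column $0$.

Apply the Sylvester identity to rows and columns $-1,0$ of $[m_{ij}]_{i,j=-1}^{M-1}$. It gives
$$
\tau\,\partial\bar\partial\tau-\partial\tau\,\bar\partial\tau=n^2\det[m_{ij}]_{1}^{M-1}\,\det[m_{ij}]_{-1}^{M-1},
$$
which is (4). In [1] the same identity is applied to a determinant of size $n$. Here the size is the number of eigenvalues, so $n$ need not be an integer.

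### C. The Orthogonal and Symplectic Classes

Put $\delta=x-\bar x=iv$ and
$$
\phi_{ij}(u)=(u-x)^i(u-\bar x)^j\,|u-x|^n|u-\bar x|^n .
$$
In (3) the two arguments $u,u'$ are either conjugate or both real. In either case $\phi_{00}(u)\phi_{00}(u')$ is the $n$th power of the nonnegative number $(u-x)(u-\bar x)(u'-x)(u'-\bar x)$. Inside the form (3) we may thus differentiate by the Leibniz rule with
$$
\partial\phi_{ij}=-(n+i)\phi_{i-1,j},\qquad\bar\partial\phi_{ij}=-(n+j)\phi_{i,j-1}.
$$

The Pfaffian $[f_1\wedge\dots\wedge f_L]\equiv{\rm Pf}\,[(f_i,f_j)]$ is a linear function on the exterior algebra. Let
$$
\omega^L_{ij}=\phi_{ij}\wedge u\phi_{ij}\wedge\dots\wedge u^{L-1}\phi_{ij}.
$$
After division by $\tau^L[1]$, the numbers $[\omega^L_{00}]$, $[\omega^L_{\pm1,\pm1}]$ and $[\omega^L_{\pm1,\mp1}]$ become $Z_n^L$, $Z^L_{n\pm1}$ and $Z^L_{n,\pm}$.

For a polynomial $q$ of degree at most $L$, division with remainder gives
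$$
q\phi_{ij}\wedge\omega^L_{i+1,j}=q(x)\,\omega^{L+1}_{ij},\qquad q\phi_{ij}\wedge\omega^L_{i,j+1}=q(\bar x)\,\omega^{L+1}_{ij}. \tag{7}
$$
Since $\omega_{ij}^L=\phi_{ij}\wedge\phi_{i+1,j}\wedge\cdots=\phi_{ij}\wedge\phi_{i,j+1}\wedge\cdots$, we also have
$$
\partial\omega^L_{ij}=-(n+i)\phi_{i-1,j}\wedge\omega^{L-1}_{i+1,j},\qquad\bar\partial\omega^L_{ij}=-(n+j)\phi_{i,j-1}\wedge\omega^{L-1}_{i,j+1}. \tag{8}
$$

Now take $\omega=\omega_{11}^{M-2}$, $\omega_0=\omega_{00}^M$ and
$$
f_1=\phi_{10},\quad f_2=\phi_{01},\quad f_3=\phi_{1,-1}=\phi_{00}-\delta\phi_{0,-1},\quad f_4=\phi_{-1,1}=\phi_{00}+\delta\phi_{-1,0}.
$$
From (7) and (8),
$$
\begin{aligned}
f_2\wedge f_1\wedge\omega&=\delta\,\omega_0,& f_4\wedge f_3\wedge f_2\wedge f_1\wedge\omega&=-\delta^4\omega^{M+2}_{-1,-1},\\
f_3\wedge f_1\wedge\omega&=\omega^M_{1,-1},& f_4\wedge f_2\wedge\omega&=\omega^M_{-1,1},\\
f_4\wedge f_1\wedge\omega&=\big(1-\tfrac\delta n\partial\big)\omega_0,& f_3\wedge f_2\wedge\omega&=\big(1+\tfrac\delta n\bar\partial\big)\omega_0 .
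\end{aligned}
$$
Apply $\bar\partial$ to the first relation in the last line. Since $f_1\wedge\omega=\omega_{10}^{M-1}$, its left side becomes $\frac{n+1}n\partial\omega_0-nf_4\wedge f_3\wedge\omega$. Therefore
$$
f_4\wedge f_3\wedge\omega=\Big(\frac{\partial-\bar\partial}n+\frac\delta{n^2}\partial\bar\partial\Big)\omega_0 .
$$

Abbreviate $[f_i\wedge f_j\wedge\omega]$ by $[ij]$, and similarly for four factors. The Pfaffian analogue of the Sylvester identity [20] reads
$$
[\omega]\,[4321]=[43][21]-[42][31]+[41][32].
$$
Insert the seven relations above and write $\tau=[\omega_0]$. The terms $\tau\partial\tau$ and $\tau\bar\partial\tau$ cancel, leaving
$$
-\delta^4[\omega_{11}^{M-2}][\omega^{M+2}_{-1,-1}]=\frac{\delta^2}{n^2}(\tau\,\partial\bar\partial\tau-\partial\tau\,\bar\partial\tau)+\tau^2-[\omega^M_{1,-1}][\omega^M_{-1,1}].
$$
Since $\delta^2=-v^2$, this is (4).

### D. The Poles and the Replica Limit

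In the determinantal case, (6) shows that only the block $i,j<k$ of $[m_{ij}]$ is singular at $n=-k$. Multiply the first $k$ rows by $n+k$ and let $n\to-k$. The matrix becomes block triangular. One diagonal block consists of the residues (6), and the other has determinant $\tau^{M-k}[1]$. This gives (5).

In the Pfaffian case, (7) gives
$$
(\phi_{0k}\wedge\dots\wedge\phi_{k-1,k})\wedge(\phi_{k0}\wedge\dots\wedge\phi_{k,k-1})\wedge\omega_{kk}^{M-2k}=\delta^{k^2}\omega_0 .
$$
In this basis only the entries $(\phi_{ik},\phi_{kj})$ with $i,j<k$, and their transposes, are singular at $n=-k$. Indeed, every other integrand contains $(u-x)^k$ or its conjugate. The singular entries contain $|u-\bar x|^{2n+2k}$, which equals $1$ at the pole. Their residues are thus $i$ times (6) with $f(y)=w(x+y)$.

A pole of order $k$ arises only when the first group of vectors is paired with the second. Compared with the determinantal case we get the extra factor $(-1)^{k(k-1)/2}i^k\delta^{-k^2}=v^{-k^2}$, and the remaining Pfaffian is $\tau^{M-2k}[1]$. This proves (b).

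Finally, divide (4) by $n(Z_n^M)^2$ and let $n\to0$. The left side tends to $\partial\bar\partial\langle\log|p|^2\rangle=\pi\rho^M$. On the right, $nZ_{n-1}^{M+s}\to B_1^{M+s}$, and the last term vanishes in the limit. This proves (c). ∎

## III. THE PHASE QUENCHED PARTITION FUNCTION AT REAL REPLICA NUMBER

We now take the microscopic limit first and the replica limit afterwards, which is the order used in [1].

### A. The Chiral Two-Matrix Models

Fix $\beta\in\{1,2,4\}$ and an integer $\nu\ge0$. Put $\theta=\beta/2$, $d=1$ for $\beta=1,2$, and $d=2$ for $\beta=4$.

Let $W,W'$ be independent $(N+\nu)\times N$ matrices with independent centered isotropic Gaussian real, complex or quaternion entries. Quaternions are written as $2\times2$ blocks, and each real or complex entry has mean square modulus one. For $0<t<1$ set
$$
W_t=tW+\sqrt{1-t^2}\,W',\qquad D=\begin{pmatrix}0&W\\-W_t^\dagger&0\end{pmatrix},\qquad Y=W_t^\dagger W .
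$$
The matrix $Y$ has size $M=dN$, which we take even if $\beta=1$. The fermion determinant is $\det(D+m)=m^{d\nu}p(-m^2)$.

The eigenvalues of $Y$ form a determinantal ensemble for $\beta=2$ [6] and a Pfaffian ensemble for $\beta=4$ [10] and $\beta=1$ [11,12]. With $\eta=1/(1-t^2)$, the weights and norms of these references become, in our units,
$$
w(u)=\eta^{1-d\nu}w_0(\eta u)\,e^{2t\eta\,{\rm Re}\,u},\qquad
h_M=C\times\begin{cases}M!\,(M+\nu)!&\beta=1,2,\\(M+1)!\,(M+2\nu+1)!&\beta=4.\end{cases} \tag{9}
$$
Here $C$ depends only on $\beta$ and $\nu$, and
$$
w_0(u)=\begin{cases}
|u|^\nu\displaystyle\int_0^\infty\frac{dy}y\,e^{-2y\,{\rm Re}\,u^2-1/(4y)}K_{\nu/2}(2y|u|^2)\,{\rm erfc}(2\sqrt y\,|{\rm Im}\,u|)&\beta=1,\\[2mm]
|u|^\nu K_\nu(2|u|)&\beta=2,\\[1mm]
|{\rm Im}\,u|\,|u|^{2\nu}K_{2\nu}(2|u|)&\beta=4.
\end{cases}
$$
We take $\Omega=\mathbb C\setminus\{0\}$ for $\beta=2$ and $\Omega=\mathbb C\setminus\mathbb R$ otherwise.

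The microscopic limit at weak non-Hermiticity is
$$
M\to\infty,\qquad M(1-t^2)\to2\mu^2\in(0,\infty),\qquad x=-\xi/M . \tag{10}
$$
The microscopic mass $z$ of [1] is given by $\xi=z^2/4$. In the limiting formulas, $v$ and all derivatives refer to $\xi$. We normalize with
$$
\Lambda_M(n)=(t^Me^{\ell_M})^{2n}M^{2sn^2},\qquad\ell_M=\langle\log\det W^\dagger W\rangle .
$$

**Theorem 2.** *For these models the following hold in the limit (10).*

*(a) For real $n\ge0$, $Z_n^M/\Lambda_M(n)$ converges locally uniformly on $\mathbb C$ to a positive continuous function $Z_n$. For $n>0$, $Z_{n,+}^M/Z_n^M$ converges locally uniformly to a function $\Theta_n$. For $-1<n<0$, $Z_n^M/\Lambda_M(n)$ converges vaguely on $\Omega$ to a nonnegative measure $Z_n$.*

*(b) For every real $n>0$, as distributions on $\Omega$,*
$$
\partial\bar\partial\log Z_n=n^2\Big[v^2\frac{Z_{n+1}Z_{n-1}}{Z_n^2}+(s-1)\frac{1-|\Theta_n|^2}{v^2}\Big]. \tag{11}
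$$

*(c) For every integer $k\ge1$, $B_k^M/\Lambda_M(-k)$ converges locally uniformly on $\Omega$ to*
$$
B_k=v^{-k^2}\det\Big[\frac{\partial^i\bar\partial^j(vB_1)}{i!\,j!}\Big]_{i,j=0}^{k-1},\qquad B_1=\frac{C}{v}\,w_0\Big(\frac\xi{2\mu^2}\Big)e^{-{\rm Re}\,\xi/\mu^2}, \tag{12}
$$
*where $C=C(\beta,\nu,\mu)>0$.*

*(d) The mean counting measure of the points $-Mu_j$ has a vague limit $\rho$ on $\mathbb C$. As $n\downarrow0$, in the vague sense,*
$$
\frac1{\pi n}\partial\bar\partial\log Z_n\to\rho\ \text{ on }\mathbb C,\qquad nZ_{n-1}\to B_1\ \text{ on }\Omega .
$$
*Moreover $\pi\rho=v^2Z_1B_1$ on $\Omega$.*

For $\beta=2$ and $\nu=0$ it is known [6,7] that $Z_1\propto\int_0^1\lambda e^{-2\mu^2\lambda^2}|I_0(\lambda z)|^2d\lambda$. Up to normalization, (11) at integer $n$ is then the Toda equation of [1], $B_1$ is their $Z_{-1}$, and the last formula in (d) is their density.

### B. The Characteristic Polynomial in the Microscopic Limit

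Let $\mathbb E_{\alpha,N}$ denote the average over $0<\lambda_1<\dots<\lambda_N$ with density proportional to $|\Delta(\lambda)|^\beta\prod_j\lambda_j^{\alpha-1}e^{-\lambda_j}$, and over an independent infinite Gaussian matrix $G$ with entries like those of $W$. Put
$$
a_j=\Big(\frac{\theta}{d^2N\lambda_j}\Big)^{1/2},\qquad X_r=\prod_j(1+ra_j^2),\qquad F(\xi;\kappa,\mathbf a)=\det(1+\xi A^2+\kappa GA).
$$
Here $a_j=0$ for $j>N$, and $A$ is diagonal with each $a_j$ repeated $d$ times.

Write the singular value decomposition as $W=U\Sigma V^\dagger$. Then $Y$ is conjugate to $t\Sigma^2+\sqrt{1-t^2}\,G\Sigma$, where $G=V^\dagger W'^\dagger U$ is Gaussian and independent of $\Sigma$. With $A=(M\Sigma^2)^{-1/2}$ we obtain
$$
p(-\xi/M)=t^M\det(W^\dagger W)\,F_M(\xi),\qquad F_M(\xi)=F(\xi/t;\kappa_M,\mathbf a),
$$
where $\kappa_M=\sqrt{M(1-t^2)}/t\to\sqrt2\mu$.

The sequence $\mathbf a$ has the above law with $\alpha=\theta(\nu+1)$. A power of $\det W^\dagger W$ only shifts $\alpha$. Hence, for $n\ge0$,
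$$
\frac{Z_n^M}{\Lambda_M(n)}=g_M(n)\,\mathbb E_{\alpha_n,N}|F_M(\xi)|^{2n},\qquad\alpha_n=\theta(\nu+1)+2dn, \tag{13}
$$
and likewise for $Z_{n,+}^M$. With $y_j=\alpha_0+\theta j$ and $\psi=\Gamma'/\Gamma$,
$$
\log g_M(n)=\sum_{j=0}^{N-1}\big[\log\Gamma(y_j+2dn)-\log\Gamma(y_j)-2dn\,\psi(y_j)\big]-2sn^2\log M .
$$
The summand is $2d^2n^2/y_j+O(y_j^{-2})$, and $d^2/\theta=s$. So $g_M$ converges locally uniformly to a continuous $g>0$ with $g(0)=1$.

The next two lemmas are proved in the appendices. Norms $\|\cdot\|_m$ in Lemma 2 refer to $G$ alone.

**Lemma 1.** *For $(q,\alpha)$ in a compact subset of $\{0<q<\alpha\}$, there is $C$ such that $\mathbb E_{\alpha,N}X_r^q\le Ce^{C\sqrt r}$ for all $N$ and $r\ge0$.*

**Lemma 2.** *Let $m\ge2$ and let $\kappa$ range over a bounded set. There is $C$ such that, for finitely supported $\mathbf a\ge0$,*
$$
\|F(\xi;\kappa,\mathbf a)\|_m^2\le\int_0^\infty\frac{y^2}2e^{-y}\prod_j\big[(1+|\xi|a_j^2)^2+Cya_j^2\big]^d\,dy. \tag{14}
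$$
*For every $K$, $F$ extends to an $L^m$-continuous function of $(\xi,\kappa,\mathbf a)$, with $\mathbf a$ in $\mathcal K_K=\{0\le a_j\le K/j\ \text{for all }j\}$ under the product topology.*

By the mean value inequality, the supremum of $|F|^m$ over a disc is bounded by its integral over a larger disc. The same holds for differences. So the extension is a random entire function, and the continuity is locally uniform in $\xi$. We draw four consequences.

*Convergence in law.* We use [18, Theorem 1 and Lemma 6]. For every $\alpha>0$, any fixed number of the smallest $N\lambda_j/\theta$ converge jointly in law to the inverse squared singular values of the operator on $L^2[0,1]$ with kernel
$$
x^{-1/2}(y/x)^{(\alpha/\theta-1)/2}\exp\Big(\int_y^x\frac{db_u}{\sqrt{\beta u}}\Big)\mathbf 1_{y<x}.
$$
Here $b$ is a Brownian motion. The operator is almost surely Hilbert–Schmidt, with infinitely many positive singular values. This defines a limit law $\mathbb E_{\alpha,\infty}$ for $\mathbf a$. The kernel decreases with $\alpha$, so by dominated convergence this law is continuous in $\alpha$.

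Since $X_{j^2}\ge(1+j^2a_j^2)^j$, Lemma 1 and Markov's inequality give
$$
\mathbb P(\mathbf a\notin\mathcal K_K)\le C\sum_{j\ge1}e^{Cj}(1+K^2)^{-qj}.
$$
This tends to zero as $K\to\infty$, uniformly in $N\le\infty$ and locally uniformly in $\alpha$. By Lemma 2, $F_M$ therefore converges in law, as an entire function, to $F_\infty=F(\cdot\,;\sqrt2\mu,\mathbf a)$. The law of $F_\infty$ is continuous in $\alpha$.

*Positive moments.* For bounded $\xi$, (14) gives $\|F\|_m\le C\sum_{l\ge1}e^{-l/3}X_{Cl}^d$. At $\xi=0$ the exponent $d$ can be replaced by $d/2$. Take $m\ge q$ and apply Lemma 1 termwise, using Minkowski's inequality if $q\ge1$ and subadditivity if $q<1$. We obtain
$$
\mathbb E_{\alpha,N}\sup_{|\xi|\le R}|F_M|^q\le C\quad(0<q<\alpha/d),\qquad\mathbb E_{\alpha,N}|F_M(0)|^q\le C\quad(0<q<2\alpha/d). \tag{15}
$$

*A negative moment.* Let $\alpha\ge\theta$. Apply the construction above to square matrices $W,W_t$, and let $J=|\det W_t/\det W|=t^M|F_M(0)|$. Weighting by $|\det W|^b$ with $b=2(\alpha-\theta)/d$ produces the law $\mathbb E_{\alpha,N}$. The pair $(W,W_t)$ is exchangeable, so
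$$
\big\langle|\det W|^bJ^{-1/2}\big\rangle=\big\langle|\det W|^bJ^{\,b+1/2}\big\rangle .
$$
Since $b+\frac12<2\alpha/d$ and $t^M\to e^{-\mu^2}$, (15) yields
$$
\mathbb E_{\alpha,N}|F_M(0)|^{-1/2}\le C. \tag{16}
$$
The bounds (15) and (16) are uniform in $N$ and locally uniform in the parameters. By Fatou's lemma they also hold for $N=\infty$.

*Nonvanishing.* Fix $\xi$ and $\mathbf a\in\mathcal K_K$ with all $a_j>0$. Then $F_\infty(\xi)$ is a polynomial in the real parts of the first $L$ diagonal entries of $G$, with coefficients independent of them. Its top coefficient is $\prod_{j\le L}(\sqrt2\mu a_j)^d$ times the value of $F$ with $a_1,\dots,a_L$ replaced by zero. By Lemma 2 that value tends to $1$ in probability as $L\to\infty$. Hence $F_\infty(\xi)\ne0$ almost surely.

### C. The Lattice Equation

Since $2n<\alpha_n/d$, (15) makes $\sup_{|\xi|\le R}|F_M|^{2n}$ uniformly integrable under $\mathbb E_{\alpha_n,N}$. Thus (13) converges locally uniformly to
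$$
Z_n(\xi)=g(n)\,\mathbb E_{\alpha_n,\infty}|F_\infty(\xi)|^{2n}>0. \tag{17}
$$
The same argument applies to $Z_{n,+}^M$, because $|F|^{2n}F/\bar F$ is continuous in $F$ for $n>0$. It also shows that $Z_n(\xi)$ is jointly continuous for $n\ge0$. At $n=0$ this uses $F_\infty(\xi)\neq0$.

Next, $\ell_M=d\sum_{j<N}[\psi(y_j)+\log(d/\theta)]$ and $\psi(y)=\log(y-\frac12)+O(y^{-2})$. Therefore $e^{\ell_M}\sim C\,\Gamma(M+d\nu+\iota)$, with $\iota=0,\frac12,1$ for $\beta=1,2,4$. Together with (9) this gives
$$
e^{\ell_{M+s}-\ell_M}\sim M^s,\qquad c_M\sim M^{2s},\qquad e^{2\ell_M}/h_M\sim CM^{d\nu-s}. \tag{18}
$$
In particular $\Lambda_{M-s}(n+1)\Lambda_{M+s}(n-1)/\Lambda_M(n)^2\to1$, where the same $t$ is used for all three sizes.

Divide (4) by $M^2(Z_n^M)^2$ and pass to the variable $\xi$. We obtain (11) for the normalized finite-size functions, with a constant $1+o(1)$ in front of the first term on the right. The left side converges as a distribution, because the logarithm converges locally uniformly. For $n\ge1$ the right side converges locally uniformly.

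For $0<n<1$ we solve the equation for $Z_{n-1}^{M+s}/\Lambda_{M+s}(n-1)$. The measures $\partial\bar\partial\log Z_n^M$ are nonnegative, so they converge vaguely. All other factors converge locally uniformly, and $Z_{n+1}>0$. The negative moments therefore converge vaguely on $\Omega$, and their limit satisfies (11). This proves (a) and (b).

### D. The Bosonic Partition Functions

By (9), $\eta^{d\nu-1}w(-\xi/M)$ converges on $\Omega$, with all derivatives, to $w_0(\xi/2\mu^2)e^{-{\rm Re}\,\xi/\mu^2}$. Also $\tau^{M-sk}[1]/\tau^M[1]\sim h_M^{-k}M^{sk(k+1)}$.

Insert this in (5), divide by $\Lambda_M(-k)$ and use (18). The total power of $M$ is
$$
sk(k+1)+(s-1)k^2+k(k-1)+k(1-d\nu)+k(d\nu-s)-2sk^2=0 .
$$
The second, third and fourth terms come from $v$, the derivatives and $\eta$. The remaining constant is the $k$th power of its value at $k=1$. This proves (c).

### E. The Replica Limit and the Spectral Density

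For an entire function $F$, subharmonicity of $\log|F|$ gives
$$
\int_{|\xi|\le R}\big|\log|F|\big|\,d^2\xi\le\pi R^2\Big(2\log^+\sup_{|\xi|\le R}|F|+\log^-|F(0)|\Big).
$$
By (15) and (16), the right side has uniformly bounded second moments for our random functions. The map $F\mapsto\log|F|\in L^1_{\rm loc}$ is continuous at every $F\not\equiv0$. Hence $\mathbb E_{\alpha,N}\log|F_M|^2$ converges as a distribution, and its limit is continuous in $\alpha\ge\theta$.

In particular, the mean counting measures converge to
$$
\rho=\frac1\pi\partial\bar\partial U_0,\qquad U_0=\mathbb E_{\alpha_0,\infty}\log|F_\infty|^2 .
$$
Passing to the limit in Theorem 1(c) gives $\pi\rho=v^2Z_1B_1$ on $\Omega$.

Let $U_n=n^{-1}\log(Z_n/g(n))$. For $0<n\le q<\alpha_0/(2d)$, Jensen's inequality and the monotonicity of $(y^n-1)/n$ in $n$ give
$$
\mathbb E_{\alpha_n,\infty}\log|F_\infty|^2\le U_n\le\mathbb E_{\alpha_n,\infty}\frac{|F_\infty|^{2q}-1}q .
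$$
Integrate against a nonnegative test function, let $n\downarrow0$, and then let $q\downarrow0$. Both bounds tend to the integral of $U_0$. So the nonnegative measures $n^{-1}\partial\bar\partial\log Z_n$ converge vaguely to $\pi\rho$.

Finally, divide (11) by $n$. Since $|\Theta_n|\le1$, $Z_n\to1$ and $Z_{n+1}\to Z_1$, we find $nZ_{n-1}\to\pi\rho/(v^2Z_1)=B_1$. This completes the proof of Theorem 2. ∎

## IV. THE HERMITIZED BOSONIC PARTITION FUNCTIONS

So far the divergence at $n=-k$ was regularized by varying $n$. In [1] it is regularized by hermitization, and $Z_{-1}$ is the leading singularity of a $\sigma$-model integral as the regulator $\epsilon$ tends to zero. We now compare the two procedures.

### A. The Two Conjectures

The integrals in [1] are written for $k=1$. We define them for general $k$ by replacing matrix entries with $k\times k$ blocks. Volume factors are absorbed in the parameters, and $\epsilon>0$.

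For QCD at zero topological charge, with $\mu>0$ and $z\neq0$,
$$
I_k(z;\epsilon)=\int_{Q>0}\frac{dQ}{(\det Q)^{2k}}\exp{\rm Tr}\Big[\frac i2\zeta^T(Q-JQ^{-1}J)-\frac{\mu^2}2Q\sigma_3Q^{-1}\sigma_3\Big]. \tag{19}
$$
Here $Q$ is Hermitian of size $2k$, and
$$
\zeta=\begin{pmatrix}2i\epsilon&z\\\bar z&2i\epsilon\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

Let $[dP]=dP/(\det P)^k$ be the invariant measure on positive $k\times k$ matrices. For the Hatano–Nelson model, with $a>0$ and $y\in\mathbb R$,
$$
I_k(y;\epsilon)=\int[dP]\int_{S=S^\dagger}dS\,\exp{\rm Tr}\big[-a^2(1+2S^2)-2iyS-\epsilon P-\epsilon P^{-1}(1+S^2)\big]. \tag{20}
$$
This is the integral over the saddle point manifold $Q>0$, $(\sigma_1Q)^2=1$ of [1], in the coordinates $Q_{11}=P$, $Q_{12}=iP^{1/2}SP^{-1/2}$.

**Theorem 3.** *For each of the integrals (19) and (20), the following hold as $\epsilon\downarrow0$.*

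*(a) $I_k$ has an asymptotic expansion in the terms $\epsilon^j\log^l(1/\epsilon)$, with $j\in\mathbb Z$ and $0\le l\le k$. The coefficient $L_k$ of $\epsilon^0\log^k(1/\epsilon)$ satisfies the formula conjectured in [1],*
$$
L_k=\frac{C_k}{(z\bar z)^{k(k-1)}}\det\big[(z\partial_z)^i(\bar z\partial_{\bar z})^jL_1\big]_{i,j=0}^{k-1}\qquad\text{or}\qquad L_k=C_k\det\big[\partial_y^{i+j}L_1\big]_{i,j=0}^{k-1}, \tag{21}
$$
*respectively, with numerical constants $C_k\ne0$. For (19), $L_k$ is proportional to $B_k$ of (12) at $\beta=2$, $\nu=0$.*

*(b) Let $\gamma=\lfloor k^2/2\rfloor$. Then $I_k\asymp\epsilon^{-\gamma}$ for even $k$ and $I_k\asymp\epsilon^{-\gamma}\log(1/\epsilon)$ for odd $k$. If $k\ge2$, no constants $C_\epsilon$ independent of the mass make $C_\epsilon I_k$ converge to $L_k$ for all $z\ne0$, respectively all $y\in\mathbb R$.*

### B. Separation of the Noncompact Integration

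We first show that in both cases
$$
I_k=\int[dP]\,\Phi(\epsilon P,\epsilon P^{-1}), \tag{22}
$$
where $\Phi(U,V)$ has three properties. It is invariant under simultaneous unitary conjugation. It is strictly positive and smooth for $U,V\ge0$, up to the boundary. It is $O(e^{-{\rm Tr}(U+V)/2})$, together with all its derivatives.

For (20) this follows from the Gaussian integral over $S$. For (19), write
$$
Q=\begin{pmatrix}A_1&A_1X\\X^\dagger A_1&A_2^{-1}+X^\dagger A_1X\end{pmatrix},\qquad
Q^{-1}=\begin{pmatrix}A_1^{-1}+XA_2X^\dagger&-XA_2\\-A_2X^\dagger&A_2\end{pmatrix},
$$
with $A_1,A_2>0$ and $X$ complex. The measure becomes $dA_1\,dA_2\,dX$. Then substitute
$$
A_1=P,\qquad A_2=P^{1/2}TP^{1/2},\qquad X=P^{-1/2}ST^{-1/2}P^{-1/2},
$$
which turns the measure into $[dP][dT]\,dS$. This gives (22) with
$$
\Phi(U,V)=e^{-k\mu^2}\int[dT]\,e^{-{\rm Tr}\,U(1+T)-{\rm Tr}\,V(1+T^{-1})}\int_{\mathbb C^{k\times k}}dS\,e^{-\mathfrak q(S)+i\mathfrak l(S)}, \tag{23}
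$$
where
$$
\mathfrak q(S)=2\mu^2\,{\rm Tr}\,SS^\dagger+{\rm Tr}\,V(SS^\dagger+T^{-1/2}S^\dagger ST^{-1/2}),\qquad\mathfrak l(S)={\rm Re\,Tr}\,S(zT^{-1/2}+\bar zT^{1/2}).
$$

The $S$ integral is positive and at most $C\exp(-\sup_S\mathfrak l^2/4\mathfrak q)$. Put $b={\rm Tr}\,V(1+T^{-1})$ and $\|T\|_*=\max(\|T\|,\|T^{-1}\|)$. Take for $S$ a suitable phase times the projector on an eigenvector of $T$ that realizes $\|T\|_*$. Then $\mathfrak q\le2\mu^2+b$ and $\mathfrak l\ge|z|(\|T\|_*^{1/2}-1)$. Moreover,
$$
\frac{\mathfrak l^2}{4(2\mu^2+b)}+\frac{2\mu^2+b}2\ge\frac{\mathfrak l}{\sqrt2}.
$$
The integrand of the $T$ integral is therefore at most
$$
C\exp\Big[-{\rm Tr}\,U(1+T)-\tfrac12{\rm Tr}\,V(1+T^{-1})-\tfrac{|z|}{\sqrt2}\|T\|_*^{1/2}\Big], \tag{24}
$$
with $C$ uniform for bounded $z$. Since $\mathfrak q\ge2\mu^2{\rm Tr}\,SS^\dagger$, derivatives in $U$ and $V$ only add powers of $\|T\|_*$. The three properties follow.

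### C. The Logarithmic Coefficient

In terms of the eigenvalues $p_i$ of $P$, the measure is a constant times
$$
\Delta(p)\,\Delta(1/p)\prod_i\frac{dp_i}{p_i}. \tag{25}
$$
The density is a Laurent polynomial with constant term $k!$.

For a smooth, rapidly decreasing $\varphi$ on $[0,\infty)^2$ and $l\in\mathbb Z$, let $J_l(\epsilon)=\int_0^\infty p^l\varphi(\epsilon p,\epsilon/p)\,dp/p$. Its Mellin transform is
$$
\int_0^\infty\epsilon^{2\lambda}J_l\,\frac{d\epsilon}\epsilon=\frac12\iint u^{\lambda+l/2}\,u'^{\,\lambda-l/2}\varphi(u,u')\,\frac{du\,du'}{uu'} .
$$
Integration by parts continues this meromorphically, with rapid decay on vertical lines. The poles lie at $\lambda=|l|/2-j$, $j=0,1,\dots$. They are at most double, and they can be double only if $\lambda\le-|l|/2$. For $l=0$ the leading pole is $\varphi(0,0)/2\lambda^2$.

Shifting the inversion contour expands $J_l$ in the terms $\epsilon^j$ and $\epsilon^j\log(1/\epsilon)$. Logarithms occur only for $j\ge|l|$, and $J_0=2\varphi(0,0)\log(1/\epsilon)+O(1)$.

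Coefficients and remainders are linear in $\varphi$ and bounded by its Schwartz seminorms. We may thus apply the expansion to $p_1,\dots,p_k$ in turn, for each monomial in (25). A term $\epsilon^0\log^k(1/\epsilon)$ requires a logarithm from every variable, which forces every exponent $l$ to vanish. Hence $L_k$ is a nonzero numerical multiple of $\Phi(0,0)$.

For (20),
$$
\Phi(0,0)=C_k\,a^{-k^2}e^{-ka^2-ky^2/2a^2}.
$$
The Hankel determinant of a Gaussian satisfies $\det[\partial_y^{i+j}e^{-y^2/2a^2}]\propto a^{-k(k-1)}e^{-ky^2/2a^2}$. This gives the second formula in (21).

For (19), define $f_k(\epsilon)=\int[dP]\,e^{-\epsilon{\rm Tr}(P+P^{-1})}$. With $\xi=z^2/4$, (23) gives
$$
\Phi(0,0)=e^{-k\mu^2}\Big(\frac\pi{2\mu^2}\Big)^{k^2}e^{-k\,{\rm Re}\,\xi/\mu^2}f_k\Big(\frac{|\xi|}{2\mu^2}\Big). \tag{26}
$$
For ${\rm Re}\,\xi>0$ we have
$$
f_1\Big(\frac{|\xi|}{2\mu^2}\Big)=2K_0\Big(\frac{|\xi|}{\mu^2}\Big)=\int_0^\infty e^{-(\xi p+\bar\xi/p)/2\mu^2}\,\frac{dp}p .
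$$
The Andréief identity and (25) then give $\det[\partial_\xi^i\partial_{\bar\xi}^jf_1]\propto\mu^{-2k(k-1)}f_k$ for $\xi>0$. Both sides depend only on $|\xi|$, so this holds for all $\xi\neq0$.

The factor $e^{-{\rm Re}\,\xi/\mu^2}$ is a holomorphic function times an antiholomorphic one. By row and column operations it comes out of the determinant as its $k$th power. Similarly, replacing $\partial_\xi$ by $z\partial_z=2\xi\partial_\xi$, and likewise for the conjugate, multiplies the determinant by $(z\bar z/2)^{k(k-1)}$. This proves the first formula in (21) and the proportionality to $B_k$.

### D. The Leading Singularity

Let $\mathcal V(R)$ be the $[dP]$ volume of $\{\|P\|_*\le R\}$. For $p_1>\dots>p_k$, the modulus of the density in (25) is at most $\prod_ip_i^{k+1-2i}$. It is comparable to this bound where $p_i>2p_{i+1}$ for all $i$. Since $\sum_i|k+1-2i|=\gamma$,
$$
\mathcal V(R)\asymp R^\gamma(\log R)^{k\bmod2},\qquad f_k(\epsilon)\asymp\mathcal V(1/\epsilon). \tag{27}
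$$
In the upper bound each variable contributes a factor that diverges with $R$. Hence the part of the volume where some eigenvalue lies in a fixed compact subset of $(0,\infty)$ is $o(\mathcal V(R))$.

The positivity and decay of $\Phi$ give $I_k\asymp f_k(\epsilon)$, which is the first claim in (b). For $r\ge1$, (27) also gives
$$
c\,r^{-\gamma/2}\le\liminf_{\epsilon\to0}\frac{f_k(\epsilon\sqrt r)}{f_k(\epsilon)}\le\limsup_{\epsilon\to0}\frac{f_k(\epsilon\sqrt r)}{f_k(\epsilon)}\le C\,r^{-\gamma/2}, \tag{28}
$$
and the ratio never exceeds $1$. Now let $k\ge2$, so that $\gamma>0$. Suppose that $C_\epsilon I_k\to\Phi(0,0)$ pointwise.

*The Hatano–Nelson model.* Let $\mathbb E$ be the Gaussian average with weight $e^{-2a^2{\rm Tr}S^2}$, and put
$$
g_\epsilon(S)=f_k(\epsilon)^{-1}\int[dP]\,e^{-\epsilon{\rm Tr}[P+P^{-1}(1+S^2)]}.
$$
Let $r_\pm$ be the largest and smallest eigenvalues of $1+S^2$. Then $g_\epsilon$ lies between the two ratios $f_k(\epsilon\sqrt{r_\pm})/f_k(\epsilon)$. By (28), $\liminf\mathbb Eg_\epsilon>0$.

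The hypothesis says that
$$
\frac{\mathbb E[g_\epsilon e^{-2iy{\rm Tr}S}]}{\mathbb Eg_\epsilon}\to\mathbb E\,e^{-2iy{\rm Tr}S}\qquad\text{for all }y.
$$
Lévy's continuity theorem and (28) then imply, for every $R$,
$$
\mathbb P({\rm Tr}\,S>R)\le C\,\mathbb E\big[r_-^{-\gamma/2};\ {\rm Tr}\,S>R\big].
$$
But the trace of $S$ is independent of its traceless part. Conditionally on ${\rm Tr}\,S>R$, therefore, $r_-\to\infty$ in probability as $R\to\infty$. This is a contradiction.

*QCD.* The hypothesis at $z=1$ gives $|C_\epsilon|\le C/f_k(\epsilon)$. Let $r(T)$ be the smallest eigenvalue of $1+\frac12(T+T^{-1})$. Insert (24) in (22) and substitute $P\to(1+T)^{-1/2}P(1+T)^{-1/2}$. The $P$ integral is then at most $f_k(\epsilon\sqrt{r(T)})$. By (28) and the reverse Fatou lemma, for $0<|z|\le1$,
$$
\Phi(0,0)\le C\int[dT]\,e^{-|z|\,\|T\|_*^{1/2}/\sqrt2}\;r(T)^{-\gamma/2}.
$$

Let $z\to0$. The region $r(T)>K$ contributes at most $CK^{-\gamma/2}\mathcal V(|z|^{-2})$. In the region $r(T)\le K$ some eigenvalue stays in a compact set, so this region contributes $o(\mathcal V(|z|^{-2}))$. Since $K$ is arbitrary, $\Phi(0,0)=o(\mathcal V(|z|^{-2}))$. This contradicts (26) and (27). ∎

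## V. CONCLUSIONS AND OUTLOOK

For determinantal and Pfaffian ensembles with a smooth weight, the fermionic and bosonic partition functions at finite size belong to one meromorphic function of the replica number. The former are its values at the positive integers, and the latter are its leading Laurent coefficients at the negative integers. This function obeys the Toda equation in the unitary class and the Pfaffian form of (4) in the other two classes. For the Gaussian chiral two-matrix models, the equation holds in the microscopic limit at all real $n>0$, and the microscopic and replica limits commute.

Hermitization agrees with this regularization for one bosonic pair. For two or more pairs the hermitized $\sigma$-models have a power divergence, and the Toda determinant is the coefficient of a subleading term. The two conjectures of [1] are true for that coefficient and false for the leading singularity.

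Some questions are not settled here. We have not treated the microscopic limit at nonreal $n$, or noninteger $n$ in the one-matrix model used in [1]. The factorization does not cover the real eigenvalues of $Y$ for $\beta=1$. Theorem 3 concerns the $\sigma$-model integrals of the unitary classes, and it would be interesting to obtain (12) for $\beta=1,4$ from the corresponding Goldstone manifolds.

## APPENDIX A: PROOF OF LEMMA 1

After rescaling $r$ we may take $X_r=\prod_j(1+r/(N\lambda_j))$. Since $X_r\ge1$, it suffices to treat a fixed $q$, with $\alpha$ in a compact subset of $(q,\infty)$.

*The case $q\ge1$.* By [21], the $\lambda_j$ are the squared singular values of a bidiagonal matrix with diagonal entries $\sqrt{x_j}$ and off-diagonal entries $\sqrt{y_j}$. The $x_j$ and $y_j$ are independent Gamma variables with shapes $\alpha+\theta(j-1)$ and $\theta j$.

The elementary symmetric function $e_{N-k}(\lambda)$ is the sum over matchings with $N-k$ edges of the path with edge weights $x_1,y_1,x_2,\dots,x_N$. Each such matching differs from the perfect matching along $k$ disjoint intervals. Hence
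$$
e_k(1/\lambda)=\sum_{i_1\le j_1<i_2\le\dots<i_k\le j_k}\ \prod_{l=1}^km(i_l,j_l),\qquad m(i,j)=\frac{y_i\cdots y_{j-1}}{x_i\cdots x_j}.
$$
The factors in each product are independent.

Since $q<\alpha$, all the norms $\|1/x_l\|_q$ are finite. Stirling's formula gives
$$
\|1/x_j\|_q\le\frac Cj,\qquad\|y_l\|_q\,\|1/x_l\|_q=1+\frac{\theta+q-\alpha}{\theta l}+O(l^{-2}).
$$
Thus $\|m(i,j)\|_q\le Cj^{-b}i^{\,b-1}$ with $b=\min(\frac12,\frac{\alpha-q}\theta)$. Summing separately over increasing $i$'s and increasing $j$'s gives $\|e_k(1/\lambda)\|_q\le(CN)^k/k!^2$. Therefore
$$
\|X_r\|_q\le\sum_k\frac{(Cr)^k}{k!^2}\le e^{2\sqrt{Cr}}.
$$

We also need a tail bound. For $\alpha>1$, shifting all eigenvalues by $r/N$ gives
$$
\mathbb P_{\alpha,N}(N\lambda_1>r)=e^{-r}\,\mathbb E_{\alpha,N}X_r^{\alpha-1}\le Ce^{-r+C\sqrt r}. \tag{A1}
$$
Here we used the bound just proved with the exponent $\max(1,\alpha-1)<\alpha$.

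*The case $q<1$.* The case $N=1$ is immediate, so let $N\ge2$. The normalization integral over unordered eigenvalues is
$$
\mathcal N_{\alpha,N}=\prod_{j=0}^{N-1}\frac{\Gamma(\alpha+\theta j)\,\Gamma(1+\theta+\theta j)}{\Gamma(1+\theta)},
$$
so that $N\mathcal N_{\alpha+\beta,N-1}/\mathcal N_{\alpha,N}\le CN^\alpha$. Single out the smallest eigenvalue $x$, and use $(\lambda_j-x)^\beta\le\lambda_j^\beta$ for the others. Then
$$
\begin{aligned}
\mathbb E_{\alpha,N}X_r^q&\le CN^\alpha\,\mathbb E_{\alpha+\beta,N-1}\Big[X_r^q\int_0^{\lambda_1}x^{\alpha-1}\Big(1+\frac r{Nx}\Big)^qdx\Big]\\
&\le C(1+r)^q\,\mathbb E_{\alpha+\beta,N-1}\big[X_r^q\,(1+N\lambda_1)^\alpha\big].
\end{aligned}
$$
Apply Hölder's inequality with exponents $1/q$ and $1/(1-q)$. Since $\alpha+\beta>1$, the first case and (A1) bound the two factors. ∎

## APPENDIX B: PROOF OF LEMMA 2

Put $b_j=1+\xi a_j^2$ and expand $F$ in the principal minors $\det G_I$. For an index set $I$, let $S$ be the set of blocks $j$ that it meets once and $T$ the set of blocks that it meets twice. If $d=1$, then $T$ is empty. We have $F=\sum_SF_S$, where
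$$
F_S=\sum_{I:\,S(I)=S}\kappa^{|I|}\det G_I\prod_{j\in S}a_jb_j^{d-1}\prod_{j\in T}a_j^2\prod_{j\notin S\cup T}b_j^d .
$$
Each pair $(S,T)$ arises from $d^{|S|}$ sets $I$.

Let $k=|I|=|S|+2|T|$. Hadamard's inequality gives $|\det G_I|\le(\|G_I\|_{\rm HS}/\sqrt k)^k$. By Gaussian concentration, the $L^{mk}$ norm of $\|G_I\|_{\rm HS}$ is at most $k+C\sqrt{mk}$. Since $k^k\le(3e)^k|S|!\,|T|!^2$, it follows that
$$
\|\det G_I\|_m\le C^k\sqrt{|S|!}\;|T|! .
$$

Multiply the block rows of $G$ by independent uniform signs $\varepsilon_j$. This preserves the law of $G$ and multiplies $F_S$ by $\varepsilon_S=\prod_{j\in S}\varepsilon_j$. Bonami's inequality [22] states that $\|\sum_Sc_S\varepsilon_S\|_m^2\le\sum_S(m-1)^{|S|}|c_S|^2$. Applying it at fixed $G$ and then using Minkowski's inequality gives $\|F\|_m^2\le\sum_S(m-1)^{|S|}\|F_S\|_m^2$. With $\hat b_j=1+|\xi|a_j^2$ we obtain
$$
\|F\|_m^2\le\sum_S|S|!\prod_{j\in S}Ca_j^2\hat b_j^{2d-2}\Big(\sum_{T\cap S=\emptyset}|T|!\prod_{j\in T}Ca_j^2\prod_{j\notin S\cup T}\hat b_j^d\Big)^2. \tag{B1}
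$$

Write the three factorials as Euler integrals over $y_1,y_2,y_3$. The sums then factorize over $j$. The factor for site $j$ is
$$
\hat b_j^2+Cy_1a_j^2\quad(d=1),\qquad(\hat b_j^2+Cy_2a_j^2)(\hat b_j^2+Cy_3a_j^2)+Cy_1a_j^2\hat b_j^2\quad(d=2).
$$
In both cases it is at most $(\hat b_j^2+Cya_j^2)^d$ with $y=y_1+y_2+y_3$. This proves (14).

For $a_j=K/j$ we have $X_r\le e^{\pi K\sqrt r}$, so the series (B1) converges. The difference of two values of $F$ has an expansion of the same form. For $\mathbf a\in\mathcal K_K$ and bounded $(\xi,\kappa)$, its coefficients are dominated by twice those of this convergent series. Each coefficient is continuous in $(\xi,\kappa,\mathbf a)$. Dominated convergence gives both the extension to $\mathcal K_K$ and its continuity. ∎

## REFERENCES

[1] K. Splittorff and J. J. M. Verbaarschot, Nucl. Phys. B 683 (2004) 467, hep-th/0310271.

[2] S. F. Edwards and P. W. Anderson, J. Phys. F 5 (1975) 965.

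[3] J. J. M. Verbaarschot and M. R. Zirnbauer, J. Phys. A 18 (1985) 1093.

[4] E. Kanzieper, Phys. Rev. Lett. 89 (2002) 250201.

[5] K. Splittorff and J. J. M. Verbaarschot, Phys. Rev. Lett. 90 (2003) 041601; Nucl. Phys. B 695 (2004) 84.

[6] J. C. Osborn, Phys. Rev. Lett. 93 (2004) 222001, hep-th/0403131.

[7] G. Akemann, J. C. Osborn, K. Splittorff and J. J. M. Verbaarschot, Nucl. Phys. B 712 (2005) 287, hep-th/0411030.

[8] M. Kellerstein, K. Splittorff and J. J. M. Verbaarschot, arXiv:1610.02363.

[9] A. Deaño and N. Simm, arXiv:1909.06334.

[10] G. Akemann, Nucl. Phys. B 730 (2005) 253, hep-th/0507156.

[11] G. Akemann, M. J. Phillips and H.-J. Sommers, J. Phys. A 43 (2010) 085211, arXiv:0911.1276.

[12] G. Akemann, M. Kieburg and M. J. Phillips, J. Phys. A 43 (2010) 375207.

[13] P. Vidal and E. Kanzieper, arXiv:1304.4068.

[14] Y. V. Fyodorov, arXiv:2609.13434.

[15] M. Adler, T. Shiota and P. van Moerbeke, Math. Ann. 322 (2002) 423; K. Takasaki, SIGMA 5 (2009) 109.

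[16] R. Chhaibi, J. Najnudel and A. Nikeghbali, Invent. Math. 207 (2017) 23.

[17] C. Bordenave, D. Chafaï and D. García-Zelada, Probab. Theory Relat. Fields 182 (2022) 1163.

[18] J. A. Ramírez and B. Rider, Commun. Math. Phys. 288 (2009) 887, arXiv:0803.2043.

[19] I. M. Gel'fand and G. E. Shilov, *Generalized Functions*, Vol. 1 (Academic Press, 1964).

[20] D. E. Knuth, Electron. J. Combin. 3(2) (1996) R5.

[21] I. Dumitriu and A. Edelman, J. Math. Phys. 43 (2002) 5830.

[22] A. Bonami, Ann. Inst. Fourier 20 (1970) 335.
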